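# Compressed sensing and stable instance optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compressed sensing scheme is instance optimal exactly when its error map $x\mapsto x-\Delta(\Phi x)$ vanishes at the $k$-sparse vectors of $\mathbb R^N$ and is Lipschitz at these vectors. We ask how many linear measurements are needed to make this map Lipschitz everywhere. For Gaussian and Bernoulli matrices the price is high: a bounded constant in $\ell_1$ requires of the order of $k^2$ measurements, whatever the decoder. We show that other matrices do much better. The constant $1+\varepsilon$ is attained in $\ell_1$ with $O(k\log^2(eN/k))$ measurements, which is optimal up to one logarithm. The optimal order $k\log(eN/k)$ suffices if accuracy is required in probability, while stability still holds for all signals. In $\ell_p$, $1<p<2$, we determine the exact order for deterministic schemes. It is $k(N/k)^{2-2/p}$, the same as without stability.

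**Key Words:** Compressed sensing, best $k$-term approximation, instance optimality, Lipschitz stability, expander graphs.

**AMS Subject Classification:** 41A46, 94A12, 46B80, 68P30

## 1 Introduction

A compressed sensing scheme for signals $x\in\mathbb R^N$ consists of an $n\times N$ matrix $\Phi$ and a decoder $\Delta:\mathbb R^n\to\mathbb R^N$. We write $\mathcal A_{n,N}$ for the set of such pairs. Let $\Sigma_k$ be the set of vectors with at most $k$ nonzero entries, and let $\sigma_k(x)_X$ be the distance from $x$ to $\Sigma_k$ in a norm $X$. Cohen, Dahmen and DeVore [6] call $(\Phi,\Delta)$ *instance optimal* of order $k$ with constant $C_0$ if

$$\|x-\Delta(\Phi x)\|_X\le C_0\,\sigma_k(x)_X,\qquad x\in\mathbb R^N. \tag{1.1}$$

They showed that $O(k\log(eN/k))$ measurements suffice for $X=\ell_1$, whereas $X=\ell_2$ forces $n\ge N/C_0^2$. For $X=\ell_p$, $1<p<2$, they obtained $n=O(k(N/k)^{2-2/p}\log(eN/k))$ and proved that the exponent cannot be lowered.

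Property (1.1) can be read as a statement about the *error map*

$$E(x):=x-\Delta(\Phi x).$$

It holds if and only if $E$ vanishes on $\Sigma_k$ and

$$\|E(x)-E(x')\|_X\le C_0\|x-x'\|_X \tag{1.2}$$

whenever $x'\in\Sigma_k$. Thus it controls perturbations of exactly sparse signals. If the signal is only compressible, (1.1) allows an arbitrarily small perturbation to move the reconstruction by an amount of order $\sigma_k(x)_X$.

We say that $(\Phi,\Delta)$ is *stably instance optimal* of order $k$ with constant $C_0$ if $E$ vanishes on $\Sigma_k$ and (1.2) holds for **all** $x,x'\in\mathbb R^N$. Our question is the following.

*How many linear measurements does stable instance optimality of order $k$ require, with a constant independent of $k$ and $N$?*

For such a pair, give the range of $\Phi$ the norm $\|y\|:=\min\{\|x\|_X:\Phi x=y\}$. Then $\Phi$ is $1$-Lipschitz and $\Delta$ is $(1+C_0)$-Lipschitz on that range. Lipschitz encoder-decoder pairs were put forward by Cohen, DeVore, Petrova and Wojtaszczyk [7], which is the closest earlier work. Their stable manifold widths allow nonlinear encoders, and in [7, §6.2] they raise the issue of stability for compressed sensing with restricted isometries.

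For a restricted isometry, Kirszbraun's theorem supplies a decoder that is Lipschitz between Euclidean norms. However, passing from $\ell_2$ to $\ell_1$ loses a factor $\sqrt k$ even on $\Sigma_k$. We know of no earlier study of the minimal $n$ over all matrices, and of no scheme with a dimension-free constant in $\ell_1$ and $k\,\mathrm{polylog}\,N$ linear measurements.

In §2 we construct a decoder whose stability is governed by the Gram matrix of $\Phi$. In §3 we show that it is nearly the best one for Gaussian and Bernoulli matrices. For these, the best constant in $\ell_1$ satisfies

$$\frac{k}{8\sqrt n}\le C_0\le 2+Ck\sqrt{\frac{\log N}{n}} .$$

In particular, the null space property, which characterizes (1.1), does not give stability.

In §4 we describe a different way of measuring, which halves the sparsity of a signal by an almost nonexpansive map. It leads to the constant $C_0=1+\varepsilon$, for any fixed $\varepsilon>0$, in three settings. For $X=\ell_1$ we obtain $n=O(k\log^2(eN/k))$ in §5. In §6 we reach the optimal $n=O(k\log(eN/k))$ when (1.1) is only required in probability, with (1.2) valid for every draw and all $x,x'$. In §7 we prove that for $X=\ell_p$, $1<p<2$, the answer to our question is

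$$n\asymp k(N/k)^{2-2/p}.$$

The one gap that remains in the order of the minimal $n$ is the extra logarithm in §5.

Throughout, $1\le k\le N$ and $0<\varepsilon\le1$. We write $\|\cdot\|_p$ for the $\ell_p$ norm of a vector and for the $\ell_p\to\ell_p$ norm of a matrix, and $\mathrm{Lip}_p$ for the Lipschitz constant in $\ell_p$. The constants $c,C>0$ are absolute, except in §7, where they may depend on $p$.

## 2 Stability and the Gram matrix

Our decoders are piecewise linear, and we estimate them one piece at a time.

**Lemma 2.1** *Let $F:\mathbb R^m\to\mathbb R^m$ be continuous. Suppose that there is a finite set $\mathcal D$ of matrices with $F(x)\in\{Dx:D\in\mathcal D\}$ for every $x$. Then $F(x)-F(x')$ is a convex combination of the vectors $D(x-x')$, $D\in\mathcal D$.*

**Proof:** Let $x(t):=x'+t(x-x')$, $0\le t\le1$. Two of the affine maps $t\mapsto Dx(t)$ either coincide or agree for at most one $t$. After removing finitely many values of $t$, we are left with intervals on each of which $F(x(t))$ follows a single one of these maps, by continuity. Add the increments over these intervals. $\square$

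Best $k$-term approximation is discontinuous, so we need a substitute for it. Fix positive integers $b$ and $1/\theta$, and put

$$B:=(1+1/\theta)b,\qquad w_l:=\min\Big\{1,\frac{(1+\theta)(l-b)_+}{l}\Big\},\quad l\ge1. \tag{2.1}$$

The sequence $w_l$ is nondecreasing, equals $0$ for $l\le b$, and equals $1$ for $l\ge B$. For $u\in\mathbb R^m$, let $\nu(t):=\#\{l:|u_l|>t\}$ and define

$$S(u)_i:=u_i-\operatorname{sign}(u_i)\int_0^{|u_i|}w_{\nu(t)}\,dt. \tag{2.2}$$

**Lemma 2.2** *The map $S$ is continuous, fixes every element of $\Sigma_b$, and takes values in $\Sigma_B$. On each closed cone obtained by prescribing the signs of the $u_i$ and the order of the $|u_i|$, it is given by a matrix $D$. This matrix vanishes outside $A\times A$ for some $A$ with $\#A\le B$, and*

$$\|I-D\|_p\le1+\theta,\qquad \|D\|_p\le3,\qquad 1\le p\le\infty. \tag{2.3}$$

**Proof:** If $u\in\Sigma_b$, the integrand in (2.2) is zero. By symmetry it is enough to examine the cone $u_1\ge\dots\ge u_m\ge u_{m+1}:=0$. There,

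$$(u-S(u))_i=\sum_{l=i}^m w_l(u_l-u_{l+1})=w_iu_i+\sum_{l=i+1}^m(w_l-w_{l-1})u_l .$$

Hence $S$ is linear on this cone, and its matrix $D$ vanishes outside the first $B$ rows and columns. The entries of $I-D$ are nonnegative and its row sums equal $w_m\le1$. Its first column is zero, and for $l\ge2$ its $l$-th column has sum

$$w_l+(l-1)(w_l-w_{l-1})=lw_l-(l-1)w_{l-1}\le1+\theta .$$

Interpolation between $p=1$ and $p=\infty$ gives (2.3). Finally, $S$ is continuous because the finitely many closed cones cover $\mathbb R^m$. $\square$

We use $S$ in place of hard thresholding in the iteration of Blumensath and Davies [5]. Below, $G_A$ is the principal submatrix of $G$ indexed by $A$.

**Lemma 2.3** *Let $\Psi$ be an $r\times m$ matrix, $G:=\Psi^t\Psi-I$ and $\mu:=\max_{i,l}|G_{il}|$. Assume that $\|G_A\|_2\le1/6$ whenever $\#A\le3B$. Then $\Psi$ has a decoder with values in $\Sigma_B$ whose error map vanishes on $\Sigma_b$ and satisfies, with $v:=x-x'$,*

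$$\|E(x)-E(x')\|_1\le(1+\theta+12B\mu)\|v\|_1, \tag{2.4}$$

$$\|E(x)-E(x')\|_p\le(1+\theta+18B^2\mu)\|v\|_p+6B\|Gv\|_\infty,\qquad p\ge1. \tag{2.5}$$

**Proof:** For each matrix $D$ of Lemma 2.2, the assumption gives

$$\|DGh\|_2\le3\|(Gh)_A\|_2\le\tfrac12\|h\|_2,\qquad h\in\Sigma_{2B}. \tag{2.6}$$

By Lemma 2.1, the map $z\mapsto S(\Psi^ty-Gz)$ is therefore a contraction of the closed set $\Sigma_B$. Let $\Delta(y)$ be its fixed point. The same estimate yields $\|\Delta(y)-\Delta(y')\|_2\le6\|\Psi^t(y-y')\|_2$, so $E$ is continuous.

For $y=\Psi x$, the fixed point equation reads $z=S(x+G(x-z))$. If $x\in\Sigma_b$, it is solved by $z=x$, so $E(x)=0$. For general $x$, it shows that $(I+DG)E(x)=(I-D)x$ for one of the matrices $D$. The matrix $I+DG$ is invertible, since a vector in its kernel is supported on $A$ and then vanishes by (2.6). By Lemma 2.1, it remains to estimate $(I+DG)^{-1}(I-D)v$.

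Write this vector as $h-g$, where $h:=(I-D)v$. Then $\|h\|_p\le(1+\theta)\|v\|_p$ and $g=DG(h-g)$. In particular $g$ is supported on $A$, and (2.6) gives

$$\|g\|_2\le3\sqrt B\,\|Gh\|_\infty+\tfrac12\|g\|_2 .$$

Consequently

$$\|g\|_p\le\|g\|_1\le\sqrt B\,\|g\|_2\le6B\|Gh\|_\infty .$$

Now (2.4) follows from $\|Gh\|_\infty\le\mu\|h\|_1\le2\mu\|v\|_1$. Similarly, (2.5) follows from

$$\|Gh\|_\infty\le\|Gv\|_\infty+\mu\|Dv\|_1\le\|Gv\|_\infty+3B\mu\|v\|_p. \qquad\square$$

## 3 The case of Gaussian and Bernoulli matrices

We first derive a necessary condition for stability, using the linearization method of Lindenstrauss [14]. For $p=1$ the condition resembles Tropp's exact recovery condition [15], with an arbitrary left inverse in place of the pseudoinverse. Let $\mathcal N$ be the null space of $\Phi$, and let $X_T$ be the space of vectors supported on $T$.

**Lemma 3.1** *Suppose that the error map of $(\Phi,\Delta)\in\mathcal A_{n,N}$ satisfies $\mathrm{Lip}_p(E)\le C_0$ and vanishes on a subset $Z$ of positive Lebesgue measure in $X_T$. Then there is an $N\times n$ matrix $W$ such that*

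$$\|I-W\Phi\|_p\le C_0\qquad\text{and}\qquad W\Phi x=x,\quad x\in X_T. \tag{3.1}$$

**Proof:** Let $x_0\in Z$ be a density point of $Z$ in $X_T$. The maps $x\mapsto E(x_0+tx)/t$ are $C_0$-Lipschitz and vanish at $0$. Along a sequence $t\downarrow0$, they converge locally uniformly to a $C_0$-Lipschitz map $F$. For $x\in X_T$ we have $\operatorname{dist}(x_0+tx,Z)=o(t)$, so $F$ vanishes on $X_T$. Moreover, $F(x+\eta)=F(x)+\eta$ for $\eta\in\mathcal N$, because $E$ has this property.

Let $F_1$ be the convolution of $F$ with a smooth, compactly supported probability density. Then $F_1$ is bounded on $X_T$. At every point, its derivative has norm at most $C_0$ and is the identity on $\mathcal N$. Let $L_R$ be the average of this derivative over the cube $[0,R]^T\subset X_T$. Integrating first in the $i$-th variable shows that $L_Re_i=O(1/R)$ for $i\in T$.

A limit point $L$ of $L_R$ as $R\to\infty$ therefore has norm at most $C_0$, vanishes on $X_T$, and is the identity on $\mathcal N$. The last property means that $I-L=W\Phi$ for some $W$. $\square$

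**Theorem 3.2** *Let $\Phi$ have independent Gaussian or Bernoulli entries with mean $0$ and variance $1/n$, where $Ck\log(eN/k)\le n\le N/C$ and $C$ is sufficiently large. With probability at least $1-1/N$, the following hold.*

*(i) Let $1\le p\le2$. If a decoder is exact on $\Sigma_k$, or merely on a subset of positive measure of some $X_T$ with $\#T=k$, then*

$$\mathrm{Lip}_p(E)\ge\frac{k^{1/p}}{8\sqrt n}.$$

*(ii) Some decoder is stably instance optimal of order $k$ in $\ell_1$ with constant $2+Ck\sqrt{(\log N)/n}$.*

**Proof:** Let $\phi_1,\dots,\phi_N$ be the columns of $\Phi$, and let $G:=\Phi^t\Phi-I$. With the stated probability we have

$$\max_{\#A\le6k}\|G_A\|_2\le\frac16,\qquad \max_{i,l}|G_{il}|\le C\sqrt{\frac{\log N}n}, \tag{3.2}$$

$$\frac1N\|\Phi^tw\|_1\ge\frac{\|w\|_2}{4\sqrt n},\qquad w\in\mathbb R^n. \tag{3.3}$$

Indeed, the first bound in (3.2) is the restricted isometry property [2]. The second follows from Bernstein's inequality and a union bound, since $n\ge C\log N$. For (3.3), fix a unit vector $w$. The variables $\sqrt n\,|\langle w,\phi_l\rangle|$ are independent and uniformly subgaussian, with mean in $[3^{-1/2},1]$. Their average lies in $[1/2,2]$ with probability at least $1-2e^{-cN}$. Impose this on a $1/10$-net of the sphere with at most $21^n$ points. On the whole sphere, the average is then at most $20/9$, and hence at least $1/2-2/9>1/4$.

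Statement (ii) follows from (3.2) and Lemma 2.3 with $b=k$ and $\theta=1$.

For (i), we may assume that $C_0:=\mathrm{Lip}_p(E)$ is finite. Note that $C_0\ge1$, since $\mathcal N\neq\{0\}$. Let $w_i$ be the $i$-th row of the matrix $W$ in (3.1). For $i\in T$, we have $\langle w_i,\phi_i\rangle=1$ and $\|\phi_i\|_2\le2$, so $\|w_i\|_2\ge1/2$. For every $l$,

$$\sum_{i\in T}|\langle w_i,\phi_l\rangle|^p\le C_0^p .$$

Indeed, the sum equals $1$ if $l\in T$, and is at most $\|(I-W\Phi)e_l\|_p^p$ otherwise. Averaging over $l$ and using Jensen's inequality and (3.3), we obtain

$$C_0^p\ge\sum_{i\in T}\Big(\frac1N\|\Phi^tw_i\|_1\Big)^p\ge k\,(8\sqrt n)^{-p}. \qquad\square$$

With the usual budget $n\asymp k\log(eN/k)$, every decoder that is exact on $\Sigma_k$ thus has $\mathrm{Lip}_1(E)\ge c\sqrt{k/\log(eN/k)}$. This includes $\ell_1$ minimization. To obtain a bounded constant, we have to change the encoder.

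## 4 Halving the sparsity

The plan is to distribute the coordinates among many sets, to recover those that are isolated in their sets, and to repeat on the residual with decreasing tolerances. This plan comes from the literature on sparse recovery algorithms [9, 10, 12], as does the use of expanders [3, 13]. Those algorithms rely on hard selections and medians. Our task is to carry out each round with a Lipschitz constant close to $1$.

Error maps can be composed. Let $(\Phi_0,\Delta_0)$ and $(\Phi_1,\Delta_1)$ have error maps $E_0$ and $E_1$. Stack the two matrices and use the decoder

$$\Delta(y_0,y_1):=\Delta_0(y_0)+\Delta_1\big(y_1-\Phi_1\Delta_0(y_0)\big).$$

The resulting error map is $E_1\circ E_0$. We shall use rounds $t=0,\dots,\lfloor\log_2k\rfloor$, with parameters

$$s_t:=\lfloor2^{-t}k\rfloor,\qquad \theta_t:=\lceil40(t+1)^2/\varepsilon\rceil^{-1}. \tag{4.1}$$

In this range of $t$,

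$$\prod_t(1+10\theta_t)\le e^{\varepsilon/2}\le1+\varepsilon,\qquad \log(eN/s_t)\le(t+2)\log(eN/k). \tag{4.2}$$

Suppose that for each $(s,\theta)=(s_t,\theta_t)$ we can find a pair satisfying

$$\mathrm{Lip}_p(E)\le1+10\theta,\qquad E(\Sigma_s)\subset\Sigma_{\lfloor s/2\rfloor}. \tag{4.3}$$

Then the composed scheme is stably instance optimal of order $k$ in $\ell_p$ with constant $1+\varepsilon$.

For the rest of this section, fix $1\le s\le N$ and an integer $1/\theta\ge4$. A family $J_1,\dots,J_M$ of nonempty subsets of $\{1,\dots,N\}$ is a *$d$-cover* if each index belongs to exactly $d$ of them. The next lemma is the standard construction of a lossless expander.

**Lemma 4.1** *There is a $d$-cover with*

$$d\le C\theta^{-1}\log(eN/s),\qquad M\le C\theta^{-1}sd,\qquad \#J_j\le\lceil N/s\rceil,$$

*such that every set $U$ with $\#U\le s$ meets at least $(1-\theta/3)\,d\,\#U$ of the $J_j$.*

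**Proof:** Put $\gamma:=\theta/3$, $d:=\lceil2\gamma^{-1}\log(eN/s)\rceil$ and $h:=\lceil e^2s/\gamma\rceil$. Take $d$ independent partitions, in each of which the indices are assigned independently and uniformly to $h$ classes.

For $\#U=u\le s$, reveal the $ud$ assignments of $U$ one at a time. Each hits a class already hit with conditional probability at most $u/h$. The probability of at least $a:=\lceil\gamma ud\rceil$ such repetitions is at most $\binom{ud}{a}(u/h)^a\le(u/(es))^{\gamma ud}$. Hence the expansion property fails with probability at most

$$\sum_{u=1}^s\Big[\frac{eN}u\Big(\frac u{es}\Big)^{\gamma d}\Big]^u\le\sum_{u\ge1}\Big[\frac{eN}s\,e^{-\gamma d}\Big]^u\le\sum_{u\ge1}e^{-u}<1 .$$

Fix a good outcome and discard the empty classes. Cut each class into as few pieces of size at most $\lceil N/s\rceil$ as possible. This preserves expansion and leaves at most $h+s$ pieces in each partition. $\square$

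We measure each restriction $x_{J_j}$ by an $r\times\#J_j$ matrix $\Psi_j$ with unit columns, for a total of $Mr$ measurements. Put $G_j:=\Psi_j^t\Psi_j-I$. Let $\mu$ be the largest absolute value of an entry of any $G_j$, and let $\chi_p$ be the least constant such that

$$\Big(\frac1d\sum_{j=1}^M\|G_jv_{J_j}\|_\infty^p\Big)^{1/p}\le\chi_p\|v\|_p,\qquad v\in\mathbb R^N. \tag{4.4}$$

**Lemma 4.2** *Let $1\le p<\infty$, and take the cover of Lemma 4.1. If $\max\{\mu,\chi_p\}\le\theta^3/72$, then these $Mr$ measurements have a decoder satisfying (4.3).*

**Proof:** Take $b=1$ in (2.1), so that $B\le2/\theta$. Since $3B\mu\le1/6$, Lemma 2.3 applies to each $\Psi_j$. It gives an estimate $z_j$ of $x_{J_j}$, with error $E_j(x):=x_{J_j}-z_j$. We have $18B^2\mu\le\theta$ and $6B\chi_p\le\theta$. Thus (2.5), (4.4) and Minkowski's inequality give

$$\Big(\frac1d\sum_j\|E_j(x)-E_j(x')\|_p^p\Big)^{1/p}\le(1+3\theta)\|x-x'\|_p. \tag{4.5}$$

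For $a\in\mathbb R^d$, let $\tau(a)$ be the mean of the entries that remain after deleting the $\lfloor\theta d\rfloor$ largest and the $\lfloor\theta d\rfloor$ smallest. Sorting does not increase $\ell_p$ distances, so by Jensen's inequality

$$|\tau(a)-\tau(a')|^p\le\frac{\|a-a'\|_p^p}{(1-2\theta)d}. \tag{4.6}$$

We decode $x_i$ by applying $\tau$ to its $d$ estimates. Since $\tau$ is odd and commutes with adding a constant to all entries,

$$E(x)_i=\tau\big((E_j(x)_i)_{j:\,i\in J_j}\big).$$

By (4.5) and (4.6), $\mathrm{Lip}_p(E)\le(1+3\theta)/(1-2\theta)\le1+10\theta$.

Now let $x\in\Sigma_s$ have support $T$, and call $J_j$ *crowded* if $\#(J_j\cap T)\ge2$. By expansion, the number of crowded sets is at most

$$\sum_j(\#(J_j\cap T)-1)_+\le\theta ds/3 .$$

If $J_j$ is not crowded, then $E_j(x)=0$. Therefore $E(x)_i\ne0$ only if $i$ lies in more than $\theta d$ crowded sets. Suppose that there were $u:=\lfloor s/2\rfloor+1$ such indices. Since $s/2<u\le s$, together they would meet fewer than

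$$(1-\theta)du+\theta ds/3<(1-\theta/3)du$$

of the sets $J_j$. This contradicts Lemma 4.1. $\square$

## 5 The case $X=\ell_1$

**Theorem 5.1** *There is a pair in $\mathcal A_{n,N}$, with*

$$n\le C\varepsilon^{-8}k\log^2(eN/k),$$

*that is stably instance optimal of order $k$ in $\ell_1$ with constant $1+\varepsilon$.*

**Proof:** Consider one round, with parameters $(s,\theta)$. Apply Hoeffding's inequality and a union bound to random sign vectors. This gives $\lceil N/s\rceil$ unit vectors in $\mathbb R^r$ whose pairwise inner products are at most $\theta^3/72$ in absolute value, with

$$r\le C\theta^{-6}\log(eN/s). \tag{5.1}$$

Take the columns of each $\Psi_j$ to be distinct vectors from this family. Then $\mu\le\theta^3/72$. Also $\chi_1\le\mu$, because $\|G_jv_{J_j}\|_\infty\le\mu\|v_{J_j}\|_1$.

Lemma 4.2 gives (4.3) with $Mr\le C\theta^{-8}s\log^2(eN/s)$ measurements. By (4.1) and (4.2), all the rounds together use

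$$n\le C\varepsilon^{-8}k\log^2(eN/k)\sum_{t\ge0}2^{-t}(t+2)^{18}. \qquad\square$$

**Remark 5.2** The constant cannot be lowered to $1$ when $n<N$. Indeed, a nonzero $\eta\in\mathcal N$ has $E(\eta)=\eta$ and $\sigma_k(\eta)_{\ell_1}<\|\eta\|_1$. As for the number of measurements, (1.1) alone requires $n\ge c(C_0)\,k\log(N/k)$, see [8]. We do not know whether the second logarithm in Theorem 5.1 is necessary.

## 6 The case $X=\ell_1$ in probability

One of the two logarithms in Theorem 5.1 is the multiplicity $d$ of the cover, which serves to handle all supports at once. If accuracy is only required in probability, as in [6, §6], one partition per round is enough. Stability holds whichever partition is drawn.

**Theorem 6.1** *Let $0<\delta<1$. There is a random pair in $\mathcal A_{n,N}$, with*

$$n\le C\varepsilon^{-7}\delta^{-1}k\log(eN/k),$$

*such that $\mathrm{Lip}_1(E)\le1+\varepsilon$ for every draw, and such that for each $x\in\mathbb R^N$*

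$$P\big(\|x-\Delta(\Phi x)\|_1\le(1+\varepsilon)\sigma_k(x)_{\ell_1}\big)\ge1-\delta .$$

**Proof:** In round $t$, put $(s,\theta):=(s_t,\theta_t)$, $B:=1+1/\theta$ and $\delta_t:=\delta/(2(t+1)^2)$. Assign the indices independently and uniformly to $h:=\lceil2Bs/\delta_t\rceil$ classes, using fresh randomness in each round. Cut the classes into pieces of size at most $\lceil N/s\rceil$, with at most $h+s$ pieces in total.

Measure each piece with the vectors used in (5.1), and decode it by Lemma 2.3 with $b=1$. Since the pieces are disjoint, (2.4) shows that the error map $E_t$ of this round has $\mathrm{Lip}_1(E_t)\le1+2\theta$. By (4.2), the composition $E$ has $\mathrm{Lip}_1(E)\le1+\varepsilon$. Round $t$ uses at most $C\theta^{-7}\delta_t^{-1}s\log(eN/s)$ measurements, and summing over $t$ gives the bound on $n$.

Fix $z\in\Sigma_s$. Let $Y$ be the number of indices in its support that share their class with another such index. The expectation of $Y$ is at most $s^2/h$. On a piece containing at most one support index, $E_t(z)$ vanishes. On a piece containing $a\ge2$ support indices, it has at most $a+B\le aB$ nonzero entries. Hence

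$$P\big(E_t(z)\notin\Sigma_{\lfloor s/2\rfloor}\big)\le P(BY>s/2)\le2Bs/h\le\delta_t .$$

The input of round $t$ is independent of the partition used in that round, and $\sum_t\delta_t\le\delta$. Thus $P(E(z)=0)\ge1-\delta$ for each $z\in\Sigma_k$. Choose $z$ to be a best $k$-term approximation of $x$. When $E(z)=0$, the Lipschitz bound gives $\|E(x)\|_1\le(1+\varepsilon)\|x-z\|_1$. $\square$

The order of $n$ is optimal. Do Ba, Indyk, Price and Woodruff [8] proved that $\Omega(k\log(N/k))$ measurements are needed for (1.1) to hold in $\ell_1$ with a fixed constant and probability $3/4$ for each $x$, even without stability.

Gaussian and Bernoulli matrices do not benefit from this relaxation. Suppose that a measurable scheme recovers each $z\in X_T$ with probability at least $3/4$. By Fubini's theorem, with probability at least $3/4$ it is exact on a subset of $X_T$ of positive measure. Theorem 3.2(i) then applies.

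## 7 The case $X=\ell_p$ with $1<p<2$

Let $q:=p/(p-1)>2$, so that $2/q=2-2/p$. Bounding each term of (4.4) separately would require $r$ of order $(N/s)^{2/q}$. The total $Mr$ would then be too large by the factor $d$.

We remove this factor by choosing the signs of the columns so that the contributions of different sets cancel. The use of the local lemma over connected sets follows Bilu and Linial [4].

**Lemma 7.1** *Let $J_1,\dots,J_M$ be a $d$-cover with $\#J_j\le m$, where the integer $m$ satisfies $m\ge Cd^{4q+4}$. For every $r\ge1$, there are $r\times\#J_j$ matrices $\Psi_j$ with unit columns such that*

$$\max\{\mu,\chi_p\}\le C\,\frac{m^{1/q}}{\sqrt{dr}}. \tag{7.1}$$

**Proof:** We first choose the columns up to sign. Draw $2m$ independent vectors uniformly from $\{\pm r^{-1/2}\}^r$. By Khintchine's inequality, the inner product of two of them has absolute moment of order $4q$ at most $(4q/r)^{2q}$. Fix an outcome for which the sum of these powers over all ordered pairs of distinct indices is at most $4m^2(4q/r)^{2q}$. Keep the $m$ vectors with the smallest row sums. With $\alpha:=4\sqrt{q/r}$, we obtain unit vectors $b_1,\dots,b_m$ such that, for every $l$,

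$$\sum_{l'\ne l}|\langle b_l,b_{l'}\rangle|^a\le m\alpha^a,\qquad 1\le a\le4q. \tag{7.2}$$

Here the case $a=4q$ comes from the construction, and the other cases follow by Hölder's inequality.

For each $j$, assign distinct members $b_{ij}$ of this family to the indices $i\in J_j$. The columns of $\Psi_j$ will be $\xi_{ij}b_{ij}$, with signs $\xi_{ij}$ to be chosen. Whatever the signs, (7.2) gives $\mu\le m^{1/(4q)}\alpha\le m^{1/q}d^{-1/2}\alpha$, as required.

Call $\iota=(\iota_j)$ a *selection* if $\iota_j\in J_j$ for all $j$. Given a selection, put $g_{ij}:=\langle b_{\iota_jj},b_{ij}\rangle$ for $i\in J_j\setminus\{\iota_j\}$, and $g_{ij}:=0$ otherwise. Let $H_\iota$ be the $N\times M$ matrix with entries $\xi_{ij}g_{ij}$. Since $|(G_jv_{J_j})_{\iota_j}|=|(H_\iota^tv)_j|$, duality gives

$$\chi_p\le d^{-1/p}\max_\iota\|H_\iota\|_q. \tag{7.3}$$

We claim that the signs can be chosen so that, for all selections $\iota$, all $U\subset\{1,\dots,M\}$ and $a\in\{2,2q\}$,

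$$\|H_\iota\mathbf 1_U\|_a^a\le3\Lambda_a\,\#U,\qquad \Lambda_a:=\frac md\big(\alpha\sqrt{2qd}\big)^a. \tag{7.4}$$

Take the signs independent and uniform, and fix $\iota$, $a$ and $U$, with $\#U=u$. The variables $Y_i:=|\sum_{j\in U}\xi_{ij}g_{ij}|^a$ are independent, and each inner sum has at most $d$ nonzero terms. By the inequalities of Khintchine and Hölder and by (7.2),

$$\sum_i\mathbb EY_i\le a^{a/2}d^{a/2-1}\sum_{j\in U}\sum_i|g_{ij}|^a\le\Lambda_au .$$

Moreover, $Y_i\le\beta_a:=(d\,m^{1/(4q)}\alpha)^a$, and

$$\Lambda_a/\beta_a\ge m^{1/2}d^{-q-1}\ge m^{1/4}.$$

Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb E\exp(\sum_iY_i/\beta_a)\le\exp(2\Lambda_au/\beta_a)$. Therefore

$$P\Big(\sum_iY_i>3\Lambda_au\Big)\le\exp(-m^{1/4}u).$$

Let $\Omega_U$ be the event that (7.4) fails for this $U$, for some $\iota$ and some $a$. Only the $\iota_j$ with $j\in U$ matter. As $m$ is large,

$$P(\Omega_U)\le2m^u\exp(-m^{1/4}u)\le(2m^6)^{-u}. \tag{7.5}$$

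Join $j$ and $j'$ by an edge when $J_j\cap J_{j'}\ne\emptyset$. Both sides of (7.4) are additive over the connected components of $U$, so it suffices to avoid $\Omega_U$ for connected $U$. The graph has degree at most $md\le m^2$. A connected set of size $u$ containing $j$ is the vertex set of a walk of length $2(u-1)$ starting at $j$. Hence there are at most $m^{4u}$ such sets.

The event $\Omega_U$ depends only on the signs $\xi_{ij}$ with $j\in U$. The Lovász local lemma [1, Lemma 5.1.1] therefore says that all these events can be avoided if there are numbers $\pi_U\in(0,1)$ with

$$P(\Omega_U)\le\pi_U\prod_{U'\cap U\ne\emptyset}(1-\pi_{U'}),$$

where $U$ and $U'$ range over nonempty connected sets. Take $\pi_U:=m^{-6\#U}$. For each $j$ we have $\sum_{U'\ni j}\pi_{U'}\le\sum_{u\ge1}m^{-2u}\le1/2$, so the product is at least $2^{-\#U}$. The condition now follows from (7.5), and the claim is proved.

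Finally, we use Marcinkiewicz interpolation in its restricted type form [11, Theorem 1.4.19]. It states that if a matrix $H$ satisfies $\|H\mathbf 1_U\|_a\le K_a(\#U)^{1/a}$ for all $U$ and for $a=2,2q$, then

$$\|H\|_q\le C(q)K_2^{1-\lambda}K_{2q}^{\lambda},\qquad \frac1q=\frac{1-\lambda}2+\frac\lambda{2q}.$$

By (7.4), this gives $\|H_\iota\|_q\le C(m/d)^{1/q}\alpha\sqrt d$ for every $\iota$. Inserting this in (7.3) and using $1/p+1/q=1$, we obtain (7.1). $\square$

**Theorem 7.2** *Let $1<p<2$. There is a pair in $\mathcal A_{n,N}$, with*

$$n\le C(p)\,\varepsilon^{-19}\,k\,(N/k)^{2-2/p},$$

*that is stably instance optimal of order $k$ in $\ell_p$ with constant $1+\varepsilon$.*

**Proof:** For a round with parameters $(s,\theta)$, take the cover of Lemma 4.1 and put

$$m:=\max\{\lceil N/s\rceil,\lceil Cd^{4q+4}\rceil\}\le C\theta^{-4q-4}N/s .$$

Apply Lemma 7.1 with $r:=\lceil C\theta^{-6}m^{2/q}/d\rceil$, where $C$ is large enough that $\max\{\mu,\chi_p\}\le\theta^3/72$. Lemma 4.2 then gives (4.3) with

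$$Mr\le C\theta^{-1}s\,\big(d+\theta^{-6}m^{2/q}\big)\le C\theta^{-19}s\,(N/s)^{2/q}$$

measurements. Summing over the rounds (4.1), we find

$$n\le C\varepsilon^{-19}k\,(N/k)^{2/q}\sum_{t\ge0}(t+1)^{38}\,2^{-t(1-2/q)} .$$

The series converges because $q>2$. $\square$

The matching lower bound holds without any stability assumption. It was suggested in [6, Remark 7.4]. It needs only a small change in the trace argument of [6, Theorem 5.1], and we include it for completeness.

**Theorem 7.3** *Let $1\le p\le2$. If $(\Phi,\Delta)\in\mathcal A_{n,N}$ satisfies (1.1) in $\ell_p$, then*

$$n\ge(1+C_0)^{-2}\,k\,(N/k)^{2-2/p}.$$

**Proof:** Let $Q$ be the orthogonal projection onto $\mathcal N^\perp$. Its trace is at most $n$, so there is a set $T$ with $\#T=k$ and $\sum_{i\in T}Q_{ii}\le kn/N$. Averaging over signs, we find $z\in X_T$ with entries $\pm1$ on $T$ and $\|Qz\|_2^2\le kn/N$.

Put $x:=Qz$. Then $\Phi x=\Phi z$, so $\Delta(\Phi x)=z$, and (1.1) gives $\|x-z\|_p\le C_0\|x\|_p$. Hence

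$$k^{1/p}=\|z\|_p\le(1+C_0)\|x\|_p\le(1+C_0)N^{1/p-1/2}(kn/N)^{1/2},$$

which is the stated bound. $\square$

Thus, for each $1<p<2$ and each fixed $C_0>1$, instance optimality and stable instance optimality both require exactly the order $k(N/k)^{2-2/p}$ of measurements. The choice of encoder still matters. By Theorem 3.2(i), Gaussian and Bernoulli matrices need at least of the order of $\min\{k^{2/p},N\}$ rows for stability. This exceeds the optimal order when $N^{2-2/p}\ll k\ll N$.
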